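\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\CC}{{\cal C}}
\newcommand{\GG}{{\cal G}}
\newcommand{\HH}{{\cal H}}
\newcommand{\II}{{\cal I}}
\newcommand{\MM}{{\cal M}}
\newcommand{\NN}{{\cal N}}
\newcommand{\RR}{{\cal R}}
\newcommand{\TT}{{\cal T}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\dd}{{\,\textup d}}
\newcommand{\lspan}{\mathop{\rm span}\nolimits}

\theoremstyle{plain}
\newtheorem*{mtheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
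\title{Simultaneous controllability of parabolic PDEs with a nonlinearity of even degree: attainable sets and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a semilinear heat equation on a torus of dimension $d\ge2$, controlled by the zero mode and finitely many Fourier modes that generate $\Z^d$. The nonlinearity $f$ is a polynomial of even degree plus a function bounded with all its derivatives. The same control acts on all the initial states in a compact set. For every $T>0$, we determine exactly which assignments of targets to initial states can be approximately achieved at time $T$. The answer is expressed through the ODE $\dot y=-f(y)$ and depends neither on the viscosity nor on the controlled modes. For finitely many initial states, arbitrary targets can be approached if and only if $T$ exceeds a minimal time. We give necessary and sufficient conditions for this time to be zero, finite and positive, or infinite, and we compute it for three states.
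\end{abstract}

\tableofcontents
\setcounter{section}{-1}

\section{Introduction}\label{S:0}

This paper deals with the controlled heat equation
\begin{equation}\label{0.1}
\p_tu-\nu\Delta u+f(u)=h(t,x)+\eta(t,x),\qquad x\in\T^d.
\end{equation}
The viscosity $\nu>0$ and the force $h\in C^\infty(\R_+\times\T^d)$ are fixed, and
\begin{equation}\label{0.2}
f(y)=P_p(y)+g(y).
\end{equation}
Here $P_p(y)=cy^p+\dots$ is a polynomial, $c\neq0$, $p\ge2$, and $g\in C^\infty(\R)$ is bounded together with each of its derivatives. Solutions may blow up. The values of the control $\eta$ lie in
$$
\HH(\II)=\lspan\{\sin\lag x,k\rag,\ \cos\lag x,k\rag:\ k\in\II\},
$$
with $\II=-\II$ a finite subset of $\Z^d$ that contains $0$. We call $\II$ a {\it generator} if it generates the group $\Z^d$. The smallest generators correspond to $2d+1$ scalar controls.

Fix $s>d/2$. Nersesyan~\cite{N21} proved that if $\II$ is a generator, and $g=0$ or $p>s$, then any state in $H^s$ can be brought close to any other in any time. The control depends on the initial state. We ask what a {\it single} control can do to {\it many} initial states, that is, which solution operators Eq.~\eqref{0.1} can have. Since the control is additive, it is absent from the equation for the difference of two solutions, and it can act on that difference only through $f$.

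Let $X=C(\T^d)$, and let $\RR_t(u,\varphi)$ be the value at time $t$ of the solution with initial state $u\in X$ and right-hand side $\varphi$. Let $K\subset X$ be compact. A continuous map $\Phi:K\to H^s$ is said to be {\it attainable at time $T$} if for any $\e>0$ there is $\eta\in L^2([0,T],\HH(\II))$ such that all the solutions issued from $K$ exist on $[0,T]$ and
$$
\sup_{u\in K}\|\RR_T(u,h+\eta)-\Phi(u)\|_{H^s}<\e .
$$
Distinct states $u_1,\dots,u_n$ are {\it simultaneously approximately controllable at time $T$} if every map from $\{u_1,\dots,u_n\}$ to $H^s$ is attainable at time $T$.

Two objects enter the result. Let $\phi_t$ be the local flow of the ODE $\dot y=-f(y)$. A non-decreasing family $\{\CC_T\}_{T\ge0}$ of closed convex cones in $C(K)$ is called {\it admissible} if
\begin{enumerate}
\item[(C1)] $\CC_0$ contains all the real constants and the evaluations $u\mapsto u(x)$, $x\in\T^d$;
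\item[(C2)] $\phi_t\circ F\in\CC_{T+t}$ whenever $F\in\CC_T$, $t\ge0$, and $\phi_t$ is defined on $F(K)$.
\end{enumerate}
An intersection of admissible families is admissible. We denote the smallest one by $\{\CC_T(K)\}$.

Next, for distinct $u_1,\dots,u_n\in X$, $n\ge2$, let $\varrho\in[0,\infty]$ be the infimum of the numbers $r\ge0$ for which there are an index $i$ and weights $\theta_j\ge0$, $\sum_{j\ne i}\theta_j=1$, such that
\begin{equation}\label{0.3}
\sum_{j\neq i}\theta_j(u_j-u_i)^+\le r\sum_{j\ne i}\theta_j(u_j-u_i)^-\quad\text{on }\T^d .
\end{equation}
When finite, the infimum is attained. Thus $\varrho=0$ means that $u_j\le u_i$ for some $i\ne j$, and $\varrho\le1$ means that one of the states lies above a convex combination of the others.

\begin{mtheorem}
Assume that $d\ge2$, $p$ is even, $c>0$, and $\II$ is a generator.

\smallskip\noindent
{\rm(A)} Let $K\subset X$ be compact and $T>0$. A continuous map $\Phi:K\to H^s$ is attainable at time $T$ if and only if the function $u\mapsto\Phi(u)(x)$ belongs to $\CC_T(K)$ for every $x\in\T^d$.

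\smallskip\noindent
{\rm(B)} For distinct $u_1,\dots,u_n\in X$, $n\ge2$, there is $T_*\in[0,\infty]$, depending only on these states and on $f$, such that they are simultaneously approximately controllable at time $T>0$ if and only if $T>T_*$. Moreover:
\begin{enumerate}
\item[\rm a)] if $f$ is convex, then $T_*=0$ for $\varrho>1$, and $T_*=\infty$ for $\varrho\le1$;
\item[\rm b)] if $f$ is not convex, then $T_*=0$ for $\varrho\ge1$, $0<T_*<\infty$ for $0<\varrho<1$, and $T_*=\infty$ for $\varrho=0$.
\end{enumerate}
\end{mtheorem}

For even $p$, the case $c<0$ is reduced to this one by the change $u\to-u$. Part~b) shows that approximate controllability can have a positive and finite minimal time, although the equation is parabolic and the size of the control is unrestricted. Theorem~\ref{T:4.3} gives $T_*$ for three states. For instance, if $f(y)=y^4-y^2$ and $0<a<1$, then $\cos x_1$, $-\cos x_1$, and the constant $a$ are simultaneously approximately controllable at time $T$ exactly when
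\begin{equation}\label{0.4}
T>\frac32\int_0^a\frac{\sqrt{3+r^2}}{1-r^2}\dd r,
\end{equation}
whatever $\nu$, $h$, $d\ge2$, and the generator $\II$ are.

Infinite sets $K$ are discussed in Section~\ref{S:5}. Under the hypotheses of the Main Theorem, if $f$ is not convex and the elements of $K$ have the same mean value, then {\it every} continuous map on $K$ is attainable at {\it every} positive time. For $f(y)=y^2$ and a segment of constant initial states, the cones consist of the operator monotone functions of Loewner. When $K$ is a single point, part~(A) gives the theorem of~\cite{N21} for even $p$, $d\ge2$, and smooth $h$, without the condition $p>s$.

The Main Theorem is false for $d=1$. It is also false for odd $p$ and $c>0$, in which case we determine the maps that can be approached in arbitrarily small time (Proposition~\ref{P:5.3}). The case of odd $p$ and $c<0$ is not treated here.

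The control of PDEs by finitely many Fourier modes goes back to Agrachev and Sarychev~\cite{AS05,AS06}. The use of large controls on short intervals comes from Jurdjevic and Kupka~\cite{JK85}. It was applied to reaction--diffusion equations by Glatt-Holtz, Herzog, and Mattingly~\cite{GHM18} and in~\cite{N21}, and was extended to compact manifolds by Buffe, Duca, and Parada~\cite{BDP26}. These papers steer one initial state to one target. Controllability of ensembles has been studied for ODEs, e.g., in~\cite{ABS16,AS20,CLLS25}. The difference of two solutions of \eqref{0.1} obeys a heat equation with a potential, which relates our problem to multiplicative control; see Cannarsa, Floridia, and Khapalov~\cite{CFK17} for $d=1$, and Duca, Pozzoli, and Urbani~\cite{DPU24} for states of the same sign. Minimal times are known for null controllability of some linear parabolic problems~\cite{ABGT14,BCG14} and under positivity constraints~\cite{LTZ17}. The one found here comes from the nonlinear term.

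Let us outline the proof. The necessity in (A) is a form of the invariant region principle of Weinberger~\cite{W75} and Chueh, Conley, and Smoller~\cite{CCS77}: diffusion only takes averages, so it preserves convex constraints. The sufficiency says that there is no other obstruction. To prove it, we have to reproduce the operations that generate $\CC_T(K)$ {\it without losing time}. We first obtain the translations $u\mapsto u+b$ by the method of~\cite{N21}. Linearising around a large stationary state gives the multiplications by positive functions; here $p$ must be even. Conjugating the heat flow by multiplications gives transport along gradient fields. This is a parabolic version of an argument of Beauchard and Pozzoli~\cite{BP24} for the Schr\"odinger equation, and related conjugations are used in~\cite{DPU24}. For $d\ge2$, diffeomorphisms approximate in measure maps that are far from injective (cf.~\cite{BG03}), so the value of the solution at any point can be copied to any region. All these operations take arbitrarily little time.

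We then store finitely many numbers as the heights of plateaus of the solution, and we restore the plateaus at a high frequency. This removes the diffusion, while the heights follow $\dot y=-f(y)$ at full speed and in parallel. Part~(B) results from a study of the cones in $\R^n$. The ODE bends the line in the concave direction arbitrarily fast, but in the convex direction only at a bounded rate, and this is the origin of $T_*$.

Section~\ref{S:1} collects the estimates for the Cauchy problem. In Section~\ref{S:2}, we derive part~(A) from a proposition that is established in Section~\ref{S:3}. Section~\ref{S:4} is devoted to the minimal time, and Section~\ref{S:5} to infinite sets and to the role of the hypotheses.

\subsection*{Notation}

$\T^d=\R^d/2\pi\Z^d$, $J_T=[0,T]$, and $y^\pm=\max(\pm y,0)$.

\smallskip\noindent
$\|\cdot\|$ is the supremum norm of $X$, and $\|\cdot\|_s$ is the norm of $H^s=H^s(\T^d)\subset X$. Inequalities between functions or vectors are understood pointwise.

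\smallskip\noindent
$e_1,\dots,e_n$ is the standard basis of $\R^n$, and $\mathbf 1=(1,\dots,1)$. Scalar functions act on vectors coordinatewise.

\smallskip\noindent
The polar of a cone $D\subset\R^m$ is $\{\theta:\lag\theta,w\rag\le0\text{ for all }w\in D\}$.

\section{Local well-posedness and a singular limit}\label{S:1}

For $\varphi\in L^1_{loc}(\R_+,X)$, the function $u(t)=\RR_t(u_0,\varphi)$ is defined by the Duhamel formula
\begin{equation}\label{1.1}
u(t)=e^{\nu t\Delta}u_0+\int_0^te^{\nu(t-r)\Delta}\big(\varphi(r)-f(u(r))\big)\dd r .
\end{equation}
The following facts are classical; see, e.g., \cite{QS07}. In this section, $d$ and $p$ are arbitrary.

\begin{proposition}\label{P:1.1}
For any $u_0\in X$, Eq.~\eqref{1.1} has a unique maximal solution, which can cease to exist only if its norm in $X$ blows up. The set $D$ of those $u_0$ for which it exists on $J_T$ is open, and $(t,u_0)\mapsto\RR_t(u_0,\varphi)$ is continuous from $J_T\times D$ to $X$. If $\varphi=h+\eta$ as in \eqref{0.1}, the solution is smooth in $x$ for $t>0$.

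For any $R>0$, there are $\tau_0\in(0,1]$ and $C>0$ with the following properties. Let $\|u\|,\|v\|\le R$, and let $\|\varphi(t)\|,\|\tilde\varphi(t)\|\le R$ on $J_1$.
\begin{enumerate}
\item[\rm(i)] For $\tau\le\tau_0$, the solutions below exist, and
\begin{gather}
\|\RR_\tau(u,\varphi)-\RR_\tau(v,\varphi)\|\le(1+C\tau)\|u-v\|,\label{1.2}\\
\Big\|\RR_\tau(u,\varphi)-\RR_\tau(u,\tilde\varphi)-\int_0^\tau e^{\nu(\tau-r)\Delta}(\varphi-\tilde\varphi)(r)\dd r\Big\|\le C\tau^2.\label{1.3}
\end{gather}
\item[\rm(ii)] Uniformly for $\varphi$ in a bounded subset of $C^\infty(J_1\times\T^d)$, we have
\begin{equation}\label{1.4}
\|\RR_\tau(u,\varphi)-\RR_\tau(v,\varphi)\|_s\le C_\sigma\|u-v\|\quad\text{for }0<\sigma\le\tau\le\tau_0,
\end{equation}
and $\|\RR_\tau(u,\varphi)-u\|_s\to0$ as $\tau\to0$, uniformly for $u$ in a bounded subset of $C^\infty(\T^d)$.
\end{enumerate}
\end{proposition}

Indeed, $e^{\nu t\Delta}$ is a strongly continuous contraction semigroup on $X$, and $f$ is locally Lipschitz. Hence the existence, the continuity, and \eqref{1.2} follow from the contraction principle and the Gronwall inequality. The two solutions in \eqref{1.3} differ by $O(\tau)$ on $J_\tau$, and inserting this in \eqref{1.1} gives \eqref{1.3}. The remaining assertions follow from parabolic regularity, applied to the solutions and then to the linear equation for their difference.

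The next lemma will be used for all the limits with large controls. Let $a,b\in C^\infty(\T^d)$, and let $B$ be a smooth vector field on $\T^d$. For $u\in X$, denote by $W(u)$ the value at $t=1$ of the solution, given by the method of characteristics, of
\begin{equation}\label{1.5}
\p_tw=\lag B,\nabla w\rag+aw+b,\qquad w(0)=u.
\end{equation}

\begin{lemma}\label{L:1.2}
For any compact set $K\subset X$ and $\e\in(0,1)$, there are $\gamma,R>0$ with the following property. Let $0<\de<\gamma$, let $r(t,x,y)$ be a smooth function such that $|r|\le\gamma$ for $t\in J_1$ and $|y|\le R$, and let $\|v_0-u\|<\gamma$ with $u\in K$. Then the solution of
\begin{equation}\label{1.6}
\p_tv=\de\nu\Delta v+\lag B,\nabla v\rag+av+b+r(t,x,v),\qquad v(0)=v_0,
\end{equation}
exists on $J_1$, and $\|v(1)-W(u)\|<\e$.
\end{lemma}

\begin{proof}
Set $M=e^{\|a\|}$ and take a finite $\e/(4M)$-net for $K$ consisting of smooth functions. The corresponding solutions $\tilde w$ of \eqref{1.5} are smooth. Choose $R$ so that all of them satisfy $\|\tilde w\|+1\le R$ and $\nu\|\Delta\tilde w\|\le R$ on $J_1$. Given $u\in K$, pick one with $\|\tilde w(0)-u\|\le\e/(4M)$. Then $\|\tilde w(1)-W(u)\|\le\e/4$, and $z=v-\tilde w$ solves
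$$
\p_tz=\de\nu\Delta z+\lag B,\nabla z\rag+az+\de\nu\Delta\tilde w+r(t,x,v).
$$
As long as $t\le1$ and $\|z\|\le1$, the maximum principle gives $\|z(t)\|\le\e/4+M\gamma(R+2)$. For small $\gamma$, this is less than $\e/2$. So $v$ exists on $J_1$ and satisfies the required inequality.
\end{proof}

\section{Attainable maps}\label{S:2}

In Sections~\ref{S:2}--\ref{S:4}, the hypotheses of the Main Theorem are in force, and we write $\CC_T=\CC_T(K)$. Since $f(y)>0$ for large $y$, a solution of $\dot y=-f(y)$ can escape only to $-\infty$. Hence the domain of $\phi_t$, $t\ge0$, is an open interval, unbounded from above when it is non-empty, and it contains any given bounded set if $t$ is small. On this domain, $\phi_t'>0$.

For $y_0$ in the domain of $\phi_t$ and $\lambda>0$, set
\begin{equation}\label{2.1}
\Gamma_\lambda(y)=\frac{\phi_t(y_0+\lambda y)-\phi_t(y_0)}{\lambda\,\phi_t'(y_0)}.
\end{equation}
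By (C1) and (C2), $\Gamma_\lambda\circ F\in\CC_{T+t}$ if $F\in\CC_T$ and the composition is defined. Uniformly for bounded $y$,
\begin{equation}\label{2.2}
\Gamma_\lambda(y)=y+\lambda qy^2+O(\lambda^2)\quad\text{as }\lambda\to0,\qquad q=\frac{\phi_t''(y_0)}{2\phi_t'(y_0)}.
\end{equation}
We have $\phi_t''(y_0)=-tf''(y_0)+O(t^2)$. So, if $f''(y_0)\ne0$ and $t>0$ is small, then $q$ has the sign of $-f''(y_0)$.

\begin{lemma}\label{L:2.1}
For $T>0$, the cone $\CC_T$ is the closure of $\bigcup_{t<T}\CC_t$.
\end{lemma}

\begin{proof}
Denote this closure by $\CC_T'$, and set $\CC_0'=\CC_0$. If $F\in\CC'_T\subset\CC_T$, $t>0$, and $\phi_t\circ F$ is defined, then it is the limit of $\phi_r\circ F\in\CC_{T+r}$ as $r\to t^-$. So $\{\CC_T'\}$ is admissible, and the result follows by minimality.
\end{proof}

\begin{definition}\label{D:2.2}
A {\it scheme of duration $T\ge0$} is a map
$$
N=A_k\circ\phi_{t_k}\circ A_{k-1}\circ\dots\circ A_1\circ\phi_{t_1}\circ A_0\circ E,\qquad t_1+\dots+t_k=T,
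$$
where $k\ge0$, $t_j>0$, $Eu=(u(x_1),\dots,u(x_m))$ for some points $x_j\in\T^d$, and the $A_j$ are affine maps between Euclidean spaces whose matrices have non-negative entries. It is defined on an open subset of $X$.
\end{definition}

If $N_1$ and $N_2$ are schemes of the same duration, then so is $(N_1,N_2)$. To see this, write $\phi_{t+t'}=\phi_t\circ{\rm Id}\circ\phi_{t'}$ to make the two subdivisions of $J_T$ coincide.

\begin{definition}\label{D:2.3}
Let $D\subset X$ be open and $T\ge0$. A continuous map $\Psi:D\to X$ belongs to the class $\MM_T$ if, for any compact set $K\subset D$, any smooth $h$, and any $\e>0$, there are a time $t\ge0$ with $|t-T|<\e$ and a piecewise constant control $\eta:J_t\to\HH(\II)$ such that the solutions issued from $K$ exist on $J_t$ and
$$
\|\RR_t(u,h+\eta)-\Psi(u)\|<\e\quad\text{for }u\in K.
$$
\end{definition}

Part (A) rests on the following result, proved in Section~\ref{S:3}.

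\begin{proposition}\label{P:2.4}
Let $N=(N_1,\dots,N_m)$ be a scheme of duration $T$, and let $\xi_1,\dots,\xi_m\in X$ be non-negative. Then the map $u\mapsto\sum_jN_j(u)\xi_j$ belongs to $\MM_T$.
\end{proposition}

\begin{proof}[Proof of part {\rm(A)} of the Main Theorem]
{\it Step 1. Necessity.} Assume that the solutions $u(t)=\RR_t(u_0,\varphi)$, $\varphi=h+\eta$, exist on $J_T$ for all $u_0\in K$. As $\CC_T$ is closed, it suffices to show that $u_0\mapsto u(T,x)$ belongs to $\CC_T$. Take $\tau=T/m$ with a large integer $m$, and define $v_0=u_0$ and
$$
v_{k+1}=e^{\nu\tau\Delta}\phi_\tau(v_k)+b_k,\qquad b_k=\int_0^\tau e^{\nu(\tau-r)\Delta}\varphi(k\tau+r)\dd r .
$$
The map $(t,u_0)\mapsto f(u(t))\in X$ is continuous on the compact set $J_T\times K$. Therefore \eqref{1.1} implies that
$$
u((k+1)\tau)=e^{\nu\tau\Delta}\phi_\tau(u(k\tau))+b_k+o(\tau)\quad\text{in }X,
$$
uniformly in $k<m$ and $u_0$. On a bounded interval, $\phi_\tau$ has Lipschitz constant at most $1+C\tau$. By the discrete Gronwall inequality, the $v_k$ are well defined for large $m$, and $v_m\to u(T)$ uniformly on $K$. The heat kernel is positive and $b_k$ does not depend on $u_0$. So, by induction, $u_0\mapsto v_k(x)$ belongs to $\CC_{k\tau}$ for every $x$. This proves the claim.

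\medskip
{\it Step 2. Approximation by schemes.} Let $\NN_T$ be the closure in $C(K)$ of the real-valued schemes of duration $T$ that are defined on $K$. By the remark after Definition~\ref{D:2.2}, it is a convex cone. Properties (C1) and (C2) hold, the latter because the domain of $\phi_t$ is open. Composing with $\Gamma_\lambda$ and letting $\lambda\to0$ in \eqref{2.2}, we get $\NN_T\subset\NN_{T+t}$ for all $t$ such that $\phi_t(0)$ is defined, and hence for all $t>0$. Thus $\{\NN_T\}$ is admissible, and
\begin{equation}\label{2.3}
\CC_T\subset\NN_T,\qquad T\ge0.
\end{equation}

\medskip
{\it Step 3. Reduction to finite sums.} Let $\Phi:K\to H^s$ be continuous. Then $e^{r\Delta}\Phi(u)\to\Phi(u)$ in $H^s$ as $r\to0$, uniformly on $K$. Using a fine partition of unity $\{\vartheta_j\}$, we can approximate $\Phi(u)$ in $X$, uniformly on $K$, by sums $\sum_j\Phi(u)(x_j)\vartheta_j$. Since $e^{r\Delta}$ is bounded from $X$ to $H^s$, the map $\Phi$ is a limit in $C(K,H^s)$ of maps
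\begin{equation}\label{2.4}
\Psi(u)=\sum_{j=1}^mF_j(u)\xi_j,\qquad 0\le\xi_j\in C^\infty(\T^d),
\end{equation}
with $F_j(u)=\Phi(u)(x_j)$. Now suppose that $\Phi$ satisfies the condition in (A), and fix $\e>0$. By Lemma~\ref{L:2.1}, there is a map \eqref{2.4} that is $\e$-close to $\Phi$ and has all $F_j\in\CC_{T'}$ for some $T'\in(0,T)$.

\medskip
{\it Step 4. Exact time and Sobolev norm.} Take $R$ such that $\|\Psi(u)\|\le R-1$ on $K$ and $\|h(t)\|\le R$ on $J_{T+1}$. By Proposition~\ref{P:1.1}, there is $\sigma>0$ such that $3\sigma<\min(\tau_0,T-T')$ and
$$
\|\RR_\tau(v,h(t+\cdot))-v\|_s<\e\quad\text{for }v\in\Psi(K),\ \tau\le3\sigma,\ t\in J_T.
$$
By \eqref{2.3}, $F_j\in\NN_{T-2\sigma}$. So, for any $\gamma\in(0,1)$, Proposition~\ref{P:2.4} provides a time $t\in(T-3\sigma,T-\sigma)$ and a control such that $\|\RR_t(u,h+\eta)-\Psi(u)\|<\gamma$ on $K$. Extend the control by zero to $J_T$. Then \eqref{1.4} gives
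$$
\|\RR_T(u,h+\eta)-\Phi(u)\|_s\le C_\sigma\gamma+2\e,\qquad u\in K.
$$
Choosing $\gamma<\e/C_\sigma$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{P:2.4}}\label{S:3}

We use two properties of the classes $\MM_T$ throughout.
\begin{enumerate}
\item[(P1)] If $\Psi_1\in\MM_{T_1}$ and $\Psi_2\in\MM_{T_2}$, then $\Psi_2\circ\Psi_1\in\MM_{T_1+T_2}$ on its natural domain.
\item[(P2)] Let $\Psi_k\in\MM_{T_k}$ and $T_k\to T$. Suppose that, on any compact subset of an open set $D$, the maps $\Psi_k$ are defined for large $k$ and converge uniformly to a continuous map $\Psi:D\to X$. Then $\Psi\in\MM_T$.
\end{enumerate}
The second one is immediate. For the first, approximate $\Psi_1$ on $K$ at a time $t_1$. If the error is small, the states obtained form a compact subset of the domain of $\Psi_2$. Apply the definition for $\Psi_2$ to this set and to the force $h(t_1+\cdot)$, and use the continuity of $\Psi_2$ at the points of the compact set $\Psi_1(K)$. Note that, for a sequence of bounded linear operators, strong convergence is enough in (P2).

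\medskip
{\it Step 1. Translations.} This step follows the method of~\cite{N21}. Let $\TT$ be the set of $b\in X$ such that $u\mapsto u+b$ belongs to $\MM_0$. It is closed and stable under addition. We show that $\TT=X$.

For $b\in\HH(\II)$, apply the control $\de^{-1}b$ on $J_\de$. Then $v(t)=u(\de t)$ solves \eqref{1.6} with $B=0$, $a=0$, and $r=\de(h(\de t,x)-f(y))$. By Lemma~\ref{L:1.2}, $b\in\TT$.

Next let $\zeta$ be a smooth function with $\R\zeta\subset\TT$, and set $\zeta_\de=\de^{-1/p}\zeta$. We approximate the translation by $\zeta_\de$ at a small time $t_1\le1$, apply the zero control for a time $\de$, and then approximate the translation by $-\zeta_\de$. In the middle stage, $v(t)=u(t_1+\de t)-\zeta_\de$ solves \eqref{1.6} with $B=0$, $a=0$, $b=-c\zeta^p$, and
$$
r=c\zeta^p-\de f(y+\zeta_\de)+\de\nu\Delta\zeta_\de+\de h(t_1+\de t,x)=O(\de^{1/p}).
$$
The estimate is uniform for bounded $y$ and $t_1\le1$. Choosing first $\de$ and then the accuracy of the two translations, we infer from Lemma~\ref{L:1.2} that $-c\zeta^p\in\TT$.

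Since the constants belong to $\TT$, the same argument applies to the positive multiples of $1+\lambda\zeta$. Hence
$$
-A\lambda^{-2}\big((1+\lambda\zeta)^p-1-p\lambda\zeta\big)\in\TT\quad\text{for }A,\lambda>0.
$$
Letting $\lambda\to0$, we see that $-A\zeta^2\in\TT$ for all $A>0$.

Let $Z$ be the set of $k\in\Z^d$ such that $A\cos(\lag x,k\rag+\alpha)\in\TT$ for all $A>0$ and $\alpha\in\R$. It contains $\II$. For $k,l\in Z$, the real and imaginary parts $\zeta_1,\zeta_2$ of $e^{i(\lag x,k\rag+\alpha)}-e^{i\lag x,l\rag}$ satisfy $\R\zeta_j\subset\TT$ and
$$
2-\zeta_1^2-\zeta_2^2=2\cos(\lag x,k-l\rag+\alpha).
$$
So $k-l\in Z$. As $\II$ is a generator, $Z=\Z^d$. Thus $\TT$ contains the trigonometric polynomials, and $\TT=X$.

\medskip
{\it Step 2. Arbitrary forces.} We show that $\RR_T(\cdot,\varphi)\in\MM_T$ for any time-independent $\varphi\in X$. Let $K$ be a compact subset of the domain of this map, and let $\tau=T/m$. The control is built in $m$ rounds. In the round that starts at time $t_k$, we apply the zero control for a time $\tau$. We then approximate the translation by
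$$
\int_0^\tau e^{\nu(\tau-r)\Delta}\big(\varphi-h(t_k+r)\big)\dd r
$$
on the compact set of current states, with error and duration less than $\tau^2$. Let $\e_k$ be the supremum over $u\in K$ of the distance between the state after $k$ rounds and $\RR_{k\tau}(u,\varphi)$. By \eqref{1.2} and \eqref{1.3},
$$
\e_{k+1}\le(1+C\tau)\e_k+C\tau^2
$$
as long as $\e_k\le1$, with $C$ independent of $m$. So the construction can be carried out for large $m$, the final error is $O(\tau)$, and the total time is $T+O(\tau)$.

\medskip
{\it Step 3. Multiplications.} For a smooth function $\zeta$, set now $\zeta_\de=\de^{-1/(p-1)}\zeta$ and $\varphi_\de=-\nu\Delta\zeta_\de+f(\zeta_\de)$. The function $v(t)=\RR_{\de t}(u+\zeta_\de,\varphi_\de)-\zeta_\de$ solves
$$
\p_tv=\de\nu\Delta v-\de\big(f(v+\zeta_\de)-f(\zeta_\de)\big),\qquad v(0)=u,
$$
and $u\mapsto v(1)$ belongs to $\MM_\de$ by Steps 1 and 2. For bounded $y$,
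$$
\de\big(f(y+\zeta_\de)-f(\zeta_\de)\big)=cp\,\zeta^{p-1}y+O(\de^{1/(p-1)}).
$$
By Lemma~\ref{L:1.2} and (P2), the class $\MM_0$ contains the map
\begin{equation}\label{3.1}
u\mapsto\exp(-cp\,\zeta^{p-1})\,u
\end{equation}
for smooth $\zeta$, and hence for all $\zeta\in X$. Up to this point, neither the parity of $p$ nor the condition $d\ge2$ has been used. As $p-1$ is odd, \eqref{3.1} gives the multiplication by any positive continuous function.

\medskip
{\it Step 4. Transport.} Zero is a stationary solution for the constant force $f(0)$. Linearising at this solution, we get
$$
\lambda^{-1}e^{tf'(0)}\RR_t(\lambda u,f(0))\to e^{\nu t\Delta}u\quad\text{as }\lambda\to0^+,
$$
uniformly on bounded subsets of $X$. Hence $e^{\nu t\Delta}\in\MM_t$. For a smooth potential $V$, the operators $(e^{\nu t\Delta/m}e^{tV/m})^m$ converge strongly to $e^{t(\nu\Delta+V)}$ by the Trotter formula. So $e^{t(\nu\Delta+V)}\in\MM_t$.

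Given $\psi\in C^\infty(\T^d)$, take $\rho=\exp(\psi/(2\nu\de))$ and $V=-\nu\rho^{-1}\Delta\rho$. Then $v(t)=\rho^{-1}e^{\de t(\nu\Delta+V)}(\rho u)$ solves
$$
\p_tv=\de\nu\Delta v+\lag\nabla\psi,\nabla v\rag,\qquad v(0)=u,
$$
and $u\mapsto v(1)$ belongs to $\MM_\de$. By Lemma~\ref{L:1.2}, $u\mapsto u\circ\chi$ belongs to $\MM_0$, where $\chi$ is the time-one map of the field $\nabla\psi$. The same is therefore true for every $\chi$ in the group $\GG$ generated by such diffeomorphisms.

\medskip
{\it Step 5. Copying point values.} We prove that $\MM_0$ contains all the maps
\begin{equation}\label{3.2}
u\mapsto b+\sum_{j=1}^mu(x_j)\xi_j,\qquad x_j\in\T^d,\quad b,\xi_j\in X,\quad\xi_j\ge0 .
\end{equation}
By Steps 1 and 3 and by (P2), we may assume that $b=0$, $\xi_j>0$, and $\sum_j\xi_j=1$.

The group $\GG$ acts transitively on the tuples of distinct points of any given length. Indeed, a function $\psi$ that is affine near each of the points moves them by arbitrary small vectors, so the orbits are open. The space of such tuples is connected because $d\ge2$.

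Fix an integer $L\ge1$. For $z\in(2\pi/L)\Z^d$, the gradient flow of $\sum_{i=1}^d\cos(L\lag x,e_i\rag)$ attracts the cube $Q_z=z+(-\pi/L,\pi/L)^d$ to its centre. Distribute these cubes in any way among disjoint sets $U_1,\dots,U_m$. First choose an element of $\GG$ that sends the centre of each cube of $U_j$ close to $x_j$, and then precede it by the above flow, run for a long time. This gives $\chi_k\in\GG$ that converge in measure to the map equal to $x_j$ on $U_j$. Thus $u\circ\chi_k\to\sum_ju(x_j)1_{U_j}$ in $L^2$ for any $u\in X$. For $\sigma>0$, the operator $e^{\nu\sigma\Delta}$ is compact from $L^2$ to $X$, so
$$
u\mapsto\sum_ju(x_j)\,e^{\nu\sigma\Delta}1_{U_j}\quad\text{belongs to }\MM_\sigma .
$$

Now take $L=l^2$ and group the cubes into cubic blocks of $l^d$ cubes. In each block, give to $U_j$ a proportion of the cubes that differs by at most $l^{-d}$ from the mean of $\xi_j$ over the block. Then $1_{U_j}\to\xi_j$ weakly in $L^2$ as $l\to\infty$. By compactness, $u\mapsto\sum_ju(x_j)e^{\nu\sigma\Delta}\xi_j$ belongs to $\MM_\sigma$. It remains to let $\sigma\to0$.

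\medskip
{\it Step 6. Removing the diffusion.} For each $m$, fix distinct points $a_1,\dots,a_m\in\T^d$ and smooth functions $\vartheta_j\ge0$ with disjoint supports such that $\vartheta_j=1$ near $a_j$. Set
$$
E_mu=(u(a_1),\dots,u(a_m)),\qquad I_mz=\sum_jz_j\vartheta_j,\quad z\in\R^m,
$$
so that $E_mI_m={\rm Id}$. We claim that
\begin{equation}\label{3.3}
I_m\circ\phi_t\circ E_m\in\MM_t .
\end{equation}
Since $\Delta\vartheta_j$ vanishes at each $a_l$, we have $(e^{\nu\tau\Delta}\vartheta_j)(a_l)=\vartheta_j(a_l)+O(\tau^2)$. By \eqref{1.1}, the map $S_\tau(z)=E_m\RR_\tau(I_mz,0)$ satisfies
$$
S_\tau(z)=z-\tau f(z)+o(\tau)=\phi_\tau(z)+o(\tau),
$$
uniformly for bounded $z$. By the discrete Gronwall inequality, the iterates $S_{t/k}^k$ converge to $\phi_t$ uniformly on the compact subsets of its domain. On the other hand,
$$
I_m\circ S_{t/k}^k\circ E_m=\big(I_mE_m\circ\RR_{t/k}(\cdot,0)\big)^k\circ I_mE_m,
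$$
and this map belongs to $\MM_t$ by Steps 2 and 5. So \eqref{3.3} follows from (P2).

Finally, in the scheme $N$, replace each $\phi_{t_j}$ by $E_m\circ(I_m\circ\phi_{t_j}\circ E_m)\circ I_m$, where $m$ is the dimension of the space on which it acts. The map in Proposition~\ref{P:2.4} becomes a composition of maps \eqref{3.2} and of maps \eqref{3.3} with total time $T$. By (P1), it belongs to $\MM_T$. \qed

\section{Minimal time}\label{S:4}

Let $K=\{u_1,\dots,u_n\}$, so that $C(K)=\R^n$. The failure of convexity of $f$ is measured by
$$
\kappa=\sup_{a\le b}\big(f'(a)-f'(b)\big).
$$
This number is finite, because $P_p'$ increases outside a bounded interval and $g'$ is bounded. It vanishes exactly when $f$ is convex. Together with part~(B), we prove the following bounds.

\begin{proposition}\label{P:4.1}
If $f$ is not convex and $0<\varrho<1$, then
$$
\frac1\kappa\log\frac1\varrho\le T_*\le C\log\frac n\mu,\qquad\mu=\frac{\min_{i\ne j}\max_{\T^d}(u_j-u_i)}{\max_{i,j}\|u_j-u_i\|}\in(0,1],
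$$
where $C$ depends only on $f$.
\end{proposition}

The upper bound uses the fact that a non-convex $f$ becomes bistable after an affine correction.

\begin{lemma}\label{L:4.2}
If $f$ is not convex, there is an affine function $\ell$ such that $V=\ell-f$ has three consecutive simple zeros $y_-<\bar y<y_+$ with $V'(\bar y)>0$. Let $\Lambda_t$ be the flow of $\dot y=V(y)$ on $[y_-,y_+]$. For any compact set $K$ and any $F\in\CC_T$ with values in $[y_-,y_+]$, we have $\Lambda_t\circ F\in\CC_{T+t}$.
\end{lemma}

\begin{proof}
Raising slightly a suitable chord of the graph of $f$, we find $\ell$ and $a<m<b$ with $V(a)>0$, $V(m)<0$, $V(b)>0$. By Sard's theorem, we may assume that all the zeros of $V$ are simple. There is a zero $\bar y\in(m,b)$ with $V'(\bar y)>0$. There are also zeros in $(a,m)$ and in $(b,\infty)$, so $\bar y$ has a neighbouring zero on each side. Finally, $A_\tau(y)=y+\tau\ell(y)$ is affine and increasing for small $\tau$, and $(A_{t/k}\circ\phi_{t/k})^k\to\Lambda_t$ uniformly on $[y_-,y_+]$.
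\end{proof}

\begin{proof}[Proof of part {\rm(B)} and of Proposition~\ref{P:4.1}]
{\it Step 1. Reductions.} By part~(A), the states are simultaneously approximately controllable at time $T>0$ if and only if $\CC_T=\R^n$. Let $T_*$ be the infimum of such $T$. If $\CC_T=\R^n$, then the convex set $\bigcup_{t<T}\CC_t$ is dense by Lemma~\ref{L:2.1}, so it equals $\R^n$. Hence some $\CC_t$ with $t<T$ contains all the vectors $\pm e_i$. This shows that $\CC_T=\R^n$ if and only if $T>T_*$.

We claim that
\begin{equation}\label{4.1}
T_*\le T\quad\text{if for each $i$ there is $z\in\CC_T$ with $z_i<z_j$ for all $j\ne i$.}
\end{equation}
Indeed, let $t>0$ be small. As $1/f$ is integrable at $+\infty$, the limit $\phi_t(+\infty)$ is finite. Therefore
$$
\phi_t\big(\lambda(z-z_i\mathbf1)\big)\to\phi_t(+\infty)\mathbf1-\big(\phi_t(+\infty)-\phi_t(0)\big)e_i\quad\text{as }\lambda\to+\infty .
$$
So $\CC_{T+t}$ contains $\mathbf1$ and all the vectors $-e_i$, and it equals $\R^n$.

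For a fixed $i$, let $D_T\subset\R^{n-1}$ be the closure of the set of vectors $w=(w_j)_{j\ne i}$ such that $w_j\le z_j-z_i$, $j\ne i$, for some $z\in\CC_T$. These closed convex cones increase with $T$ and contain the negative orthant. If $D_T$ contains a vector with positive entries, then the condition in \eqref{4.1} holds for this $i$. The map \eqref{2.1} is continuous and increasing, vanishes at $0$, and has an open domain that is unbounded from above. Hence
\begin{equation}\label{4.2}
\Gamma_\lambda(w)\in D_{T+t}\quad\text{if $w\in D_T$ and $\Gamma_\lambda(w)$ is defined.}
\end{equation}

\medskip
{\it Step 2. Lower bound.} Let $\varrho\le1$, and let \eqref{0.3} hold with $r=\varrho$ for some $i$ and $\theta$. For $r\in[0,1]$, set
$$
Q_r=\Big\{z\in\R^n:\ \sum_{j\ne i}\theta_j(z_j-z_i)^+\le r\sum_{j\neq i}\theta_j(z_j-z_i)^-\Big\}.
$$
Since $y^+-ry^-=\max(y,ry)$, this is a closed convex cone. It increases with $r$, contains $\pm\mathbf1$, and does not contain $-e_i$. If $z(t)=\phi_t(z)$, then
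$$
z_j(t)-z_i(t)=m_j(z_j-z_i),\qquad m_j=\exp\Big(-\int_0^tf'(y_j(\tau))\dd\tau\Big),
$$
where $y_j(\tau)$ lies between $z_i(\tau)$ and $z_j(\tau)$. When $z_l<z_i<z_j$, we have $y_l\le y_j$, and so $m_j\le e^{\kappa t}m_l$. Consequently, where it is defined, $\phi_t$ maps $Q_r$ into $Q_{re^{\kappa t}}$, provided that $re^{\kappa t}\le1$. The family equal to $Q_{\varrho e^{\kappa T}}$ when $\varrho e^{\kappa T}\le1$, and to $\R^n$ otherwise, is thus admissible. Hence
$$
\CC_T\ne\R^n\quad\text{if }\varrho e^{\kappa T}\le1 .
$$
This gives the lower bound in Proposition~\ref{P:4.1}. It also gives $T_*=\infty$ when $\varrho=0$, and when $f$ is convex and $\varrho\le1$.

\medskip
{\it Step 3. The case $\varrho>1$.} A non-zero vector $\theta$ in the polar of $D_0$ has non-negative entries and satisfies $\sum_j\theta_j(u_j-u_i)\le0$ on $\T^d$. So, if $u_i$ does not lie above a convex combination of the other states, then $D_0=\R^{n-1}$. For $\varrho>1$, this holds for every $i$, and $T_*=0$ by \eqref{4.1}. Assertion a) is proved. From now on, $f$ is not convex.

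\medskip
{\it Step 4. The case $\varrho\ge1$.} We assume that $T_*>0$ and show that $\varrho<1$. By \eqref{4.1}, there is $i$ for which the cone $D_+=\bigcap_{T>0}D_T$ is not the whole space. Then $S=\{j\ne i:e_j\notin D_+\}$ is non-empty. Since $\pm e_j\in D_+$ for the other indices $j\ne i$, the cone $D_+$ is the product of a closed convex cone $D'\subset\R^S$ and the space of the remaining coordinates.

The cone $D'$ contains no line. Indeed, let $\pm w\in D'$, and extend $w$ by zero outside $S$. Choose $y_0$ with $f''(y_0)<0$. For small $t>0$, relations \eqref{4.2} and \eqref{2.2} give
$$
qw^2=\lim_{\lambda\to0^+}\lambda^{-1}\big(\Gamma_\lambda(w)-w\big)\in D_{2t},\qquad q>0.
$$
So $w^2\in D_+$. As $D_+$ contains the negative orthant, $e_j\in D_+$ whenever $w_j\ne0$. By the definition of $S$, $w=0$.

It follows that the polar of $D'$ has an interior point $\theta\in\R^S$. Its entries are positive, and we normalise their sum to be one. For some $r<1$, the polar contains the box $\prod_{j\in S}[r\theta_j,\theta_j]$. For $x\in\T^d$, the vector $w=(u_j(x)-u_i(x))_{j\in S}$ belongs to $D'$. Take its scalar product with the vertex of the box whose $j$-th entry is $\theta_j$ if $w_j>0$, and $r\theta_j$ otherwise. We obtain \eqref{0.3}, with $\theta_j=0$ outside $S$. Hence $\varrho\le r<1$.

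\medskip
{\it Step 5. Upper bound.} Let $\varrho>0$, so that $\mu>0$. Set $M=\max_{k,l}\|u_k-u_l\|$ and $\gamma=\frac12\min(y_+-\bar y,\bar y-y_-)$. Fix $i$. For each $j\ne i$, choose $x_j\in\T^d$ with $u_j(x_j)-u_i(x_j)\ge\mu M$. By Lemma~\ref{L:4.2}, the vector $z^j$ with entries
$$
z^j_k=\Lambda_T\Big(\bar y+\frac\gamma M\big(u_k(x_j)-u_j(x_j)\big)\Big)-y_-
$$
belongs to $\CC_T$. Its entries are non-negative, $z^j_j=\bar y-y_-$, and $z_i^j\le\Lambda_T(\bar y-\gamma\mu)-y_-$. Since the zeros of $V$ are simple, $V(y)\le-C^{-1}(y-y_-)(\bar y-y)$ on $[y_-,\bar y]$. Hence $z_i^j\le(\bar y-y_-)/n$ for $T=C\log(n/\mu)$, with a larger $C$. The sum $z=\sum_{j\ne i}z^j$ then satisfies $z_i<\bar y-y_-\le z_j$ for all $j\ne i$, and \eqref{4.1} applies.
\end{proof}

We turn to three states and a non-convex $f$. For $\theta\in[0,1]$, define
$$
\omega(\theta)=\sup_{a<b}G(\theta,a,b),\qquad G(\theta,a,b)=\frac{f(\theta b+(1-\theta)a)-\theta f(b)-(1-\theta)f(a)}{b-a}.
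$$
By part~(B), $T_*=\infty$ if two of the states are ordered, and $T_*=0$ if none of them lies above a convex combination of the other two. Up to renumbering, the following theorem covers all the remaining cases.

\begin{theorem}\label{T:4.3}
Assume that $f$ is not convex and that no two of $u_1,u_2,u_3$ are ordered. Suppose that the set of $\theta\in[0,1]$ such that $u_3\ge\theta u_1+(1-\theta)u_2$ is non-empty, and denote it by $[\alpha,\beta]\subset(0,1)$. Then
$$
T_*=\int_\alpha^{\theta_*}\frac{\dd\theta}{\omega(1-\theta)}=\int_{\theta_*}^\beta\frac{\dd\theta}{\omega(\theta)},
$$
where $\theta_*\in[\alpha,\beta]$ is the unique point for which the two integrals are equal.
\end{theorem}

\begin{proof}
{\it Step 1. The function $\omega$.} Taking $a,b$ near a point where $f''<0$, we see that $\omega>0$ on $(0,1)$. Let us check that $\omega$ is Lipschitz. Write $f=f_0+f_1$, where $f_0'(y)=\sup_{a\le y}f'(a)$. Then $f_0$ is convex and $-\kappa\le f_1'\le0$. For fixed $a<b$, split $G=G_0+G_1$ accordingly. Both terms vanish at $\theta=0,1$, the function $-G_0$ is concave and non-negative, and $G_1$ is $\kappa$-Lipschitz. Hence $\omega(\theta)\le\kappa\min(\theta,1-\theta)$.

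If $G(\theta)\ge0$ for some $\theta\in(0,1)$, then $-G_0(\theta)\le\kappa\min(\theta,1-\theta)$. By concavity, $-G_0(\theta')\le-G_0(\theta)+\kappa|\theta'-\theta|$ for all $\theta'$. So $G(\theta')\ge G(\theta)-2\kappa|\theta'-\theta|$, and $\omega$ is $2\kappa$-Lipschitz.

Let $\Omega_t$ be the flow of $\dot\theta=-\omega(\theta)$ on $[0,1]$, and set
$$
\beta_t=\Omega_t(\beta),\qquad\alpha_t=1-\Omega_t(1-\alpha).
$$
Then $\beta_t$ decreases strictly to $0$ and $\alpha_t$ increases strictly to $1$. The theorem says that $T_*$ is the time $T_0$ at which they meet.

If $a(t)<m(t)<b(t)$ are solutions of $\dot y=-f(y)$, then $\theta=(m-a)/(b-a)$ satisfies
\begin{equation}\label{4.3}
\dot\theta=-G(\theta,a,b)\ge-\omega(\theta),
\end{equation}
and therefore $\theta(t)\ge\Omega_t(\theta(0))$.

\medskip
{\it Step 2. Lower bound.} For $t\le T_0$, consider the closed convex cone
$$
Q_t=\{z\in\R^3:\ z_3\ge\theta z_1+(1-\theta)z_2\text{ for all }\theta\in[\alpha_t,\beta_t]\},
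$$
and set $Q_t=\R^3$ for $t>T_0$. For $t\le T_0$, the condition $z\in Q_t$ reads
$$
\frac{z_3-z_2}{z_1-z_2}\ge\beta_t\ \text{ if }z_1>z_2,\qquad\frac{z_3-z_1}{z_2-z_1}\ge1-\alpha_t\ \text{ if }z_1<z_2,
$$
and $z_3\ge z_1$ if $z_1=z_2$. The flow $\phi_t$ preserves the order of the coordinates, so a ratio that is at least one remains so. For ratios less than one, we use \eqref{4.3}. It follows that $\{Q_t\}$ is admissible. As $Q_{T_0}\ne\R^3$, we get $T_*\ge T_0$.

\medskip
{\it Step 3. Upper bound.} If $u_1$ were above a convex combination of $u_2$ and $u_3$, the inequality $u_3\ge\alpha u_1+(1-\alpha)u_2$ would give $u_1\ge u_2$. The same reasoning applies to $u_2$. So, by Step~3 of the previous proof, the condition in \eqref{4.1} holds for $i=1,2$ and $T=0$. Let $D_t\subset\R^2$ be the cones for $i=3$, and set $w(\theta)=(1-\theta,-\theta)$. The polar of $D_0$ is contained in the cone generated by the vectors $(\theta,1-\theta)$, $\theta\in[\alpha,\beta]$. Hence $w(\beta)$ and $-w(\alpha)$ belong to $D_0$.

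Fix $T>T_0$ and $\e\in(0,1)$. By compactness, there is a finite set of pairs $a<b$ such that, for each $\theta\in[\beta_T,\beta]$, one of them satisfies $G(\theta,a,b)>(1-\e/2)\omega(\theta)$. Suppose that $w(\theta)\in D_t$. Apply \eqref{4.2} with $y_0=\theta b+(1-\theta)a$, $\lambda=b-a$, and a small time $\tau$. By \eqref{4.3}, we get $w(\theta')\in D_{t+\tau}$, where
$$
\theta'=\theta-\tau G(\theta,a,b)+O(\tau^2)\le\Omega_{(1-\e)\tau}(\theta).
$$
The inequality holds for all small $\tau$, uniformly in $\theta\in[\beta_T,\beta]$. Both entries of $w(\cdot)$ are decreasing, so $w(\Omega_{(1-\e)\tau}(\theta))\in D_{t+\tau}$. Iterating from $\theta=\beta$ and then letting $\e\to0$, we obtain $w(\beta_T)\in D_T$. Exchanging the indices $1$ and $2$ gives $-w(\alpha_T)\in D_T$. The sum of these two vectors is $(\alpha_T-\beta_T)(1,1)$, which has positive entries. By \eqref{4.1}, $T_*\le T$.
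\end{proof}

As an example, let $f(y)=y^4-y^2$. Set $L=b-a$, and let $m_0$ be the arithmetic mean of $a$, $b$, and $\theta b+(1-\theta)a$. A direct computation gives
$$
G=\theta(1-\theta)L\Big(1-6m_0^2-\frac{1-\theta+\theta^2}{3}L^2\Big),\qquad\omega(\theta)=\frac{2\theta(1-\theta)}{3\sqrt{1-\theta+\theta^2}} .
$$
For the three states in the Introduction, $[\alpha,\beta]=\{|2\theta-1|\le a\}$ and $\theta_*=1/2$. The substitution $r=2\theta-1$ yields \eqref{0.4}.

\section{Further results}\label{S:5}

We first compute the cones in some cases where $K$ may be infinite. Assertion~(ii) below is a counterpart, for Eq.~\eqref{0.1}, of the approximation of monotone functions by networks with non-negative weights~\cite{DV10}.

\begin{theorem}\label{T:5.1}
Under the hypotheses of the Main Theorem, assume that $f$ is not convex. Let $K\subset X$ be compact, and let $\Phi:K\to H^s$ be continuous.
\begin{enumerate}
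\item[\rm(i)] If all the elements of $K$ have the same mean value, then $\Phi$ is attainable at every time $T>0$.
\item[\rm(ii)] In general, $\Phi$ is a uniform limit of maps attainable at some (possibly unbounded) times if and only if $\Phi(u)\le\Phi(v)$ for all $u,v\in K$ with $u\le v$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\CC_+=\bigcap_{T>0}\CC_T$ and ${\cal L}=\CC_+\cap(-\CC_+)$. This is a closed subspace of $C(K)$ that contains the constants. For any $\xi\in X$, the function $u\mapsto\int u\xi\dd x$ differs on $K$ by a constant from $u\mapsto\int u\,(\xi+\|\xi\|)\dd x$, which lies in $\CC_0$. So all these functions belong to $\cal L$, and they separate the points of $K$.

Let $F\in\cal L$. By \eqref{2.2}, $qF^2=\lim_{\lambda\to0^+}\lambda^{-1}(\Gamma_\lambda\circ F-F)$ belongs to $\CC_{2t}$ for all small $t>0$. Since $f''$ takes both signs, so does $q$, and $F^2\in\cal L$. Thus $\cal L$ is an algebra. By the Stone--Weierstrass theorem, ${\cal L}=C(K)$, and part~(A) applies.

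\smallskip
(ii) The order-preserving functions in $C(K)$ form an admissible family that does not depend on $T$. This proves the necessity. In view of \eqref{2.4} and part~(A), it remains to show that every such function lies in the closure $\CC_\infty$ of $\bigcup_T\CC_T$.

Let $F\in\CC_\infty$ and $b\in[\min F,\max F]$. For small $\lambda>0$, Lemma~\ref{L:4.2} shows that $\Lambda_t(\bar y+\lambda(F-b))\in\CC_\infty$. On $[\min F,\max F]$, the increasing functions $y\mapsto\Lambda_t(\bar y+\lambda(y-b))$ take values in $[y_-,y_+]$. As $t\to\infty$, they converge to $y_-$ for $y<b$ and to $y_+$ for $y>b$. Their positive combinations, together with constants, therefore approximate uniformly any continuous non-decreasing function on this interval. So $\CC_\infty$ is stable under composition with such functions. In particular, together with $F_1$ and $F_2$ it contains $\pm\lambda^{-1}\log(e^{\pm\lambda F_1}+e^{\pm\lambda F_2})$ for all $\lambda>0$, and hence $\max(F_1,F_2)$ and $\min(F_1,F_2)$.

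By Stone's theorem~\cite{S48}, a closed sublattice of $C(K)$ contains every continuous function that it interpolates at each pair of points. Let $F$ be order-preserving and $u,v\in K$. If $F(u)=F(v)$, we interpolate by a constant. If $F(u)<F(v)$, then $u(x)<v(x)$ for some $x$, and we use a positive multiple of the evaluation at $x$ plus a constant.
\end{proof}

For convex $f$, there can be constraints beyond monotonicity and concavity. Recall that a continuous function $F$ on $[0,\infty)$ is {\it operator monotone} if $F(A)\le F(B)$ for all symmetric matrices $0\le A\le B$, in the sense of quadratic forms. By Loewner's theorem (see~\cite{SSV12}), this holds if and only if
\begin{equation}\label{5.1}
F(y)=F(0)+by+\int_{(0,\infty)}\frac y{y+a}\,m({\rm d}a),
\end{equation}
where $b\ge0$ and $m$ is a positive measure with $\int(1+a)^{-1}m({\rm d}a)<\infty$.

\begin{proposition}\label{P:5.2}
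Let $f(y)=y^2$, and let $K=[0,1]$ be regarded as a set of constant functions. For every $T>0$, the cone $\CC_T(K)$ consists of the restrictions to $[0,1]$ of the operator monotone functions on $[0,\infty)$.
\end{proposition}

\begin{proof}
We have $\phi_t(y)=y/(1+ty)$, so $y/(y+a)=T\phi_T(y/(aT))$. Hence $\CC_T$ contains the functions \eqref{5.1}. Conversely, their restrictions form a convex cone satisfying (C1). It satisfies (C2), because $\phi_t$ preserves the order of symmetric matrices with spectrum in its domain. To see that it is closed, take a sequence of functions \eqref{5.1} that converges uniformly on $[0,1]$. They are concave and non-decreasing, so a subsequence converges locally uniformly on $[0,\infty)$, and the limit is operator monotone. The result follows from the minimality of $\{\CC_T\}$.
\end{proof}

Let us finally discuss the hypotheses on $d$ and $p$. For $d=1$, the number of sign changes of the difference of two solutions cannot increase~\cite{A88}. So the pair $(\cos x,0)$, for which $\varrho=\infty$, cannot be brought close to $(\cos2x,0)$ at any time. For dissipative nonlinearities of odd degree, such as that of the Allen--Cahn equation, we have the following rigidity.

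\begin{proposition}\label{P:5.3}
Let $d\ge1$, let $p$ be odd and $c>0$, and let $\II$ be a generator. Then no two distinct states are simultaneously approximately controllable at any time. For a compact set $K\subset X$, a continuous map $\Phi:K\to X$ is a uniform limit of maps $\RR_{t_k}(\cdot,h+\eta_k)$, with $t_k\to0$ and $\eta_k\in L^2(J_{t_k},\HH(\II))$, if and only if it is a uniform limit of maps $u\mapsto au+b$ with $a,b\in X$ and $0\le a\le1$.
\end{proposition}

\begin{proof}
Now $f'\ge-M$ for some $M>0$. By the maximum principle, the distance in $X$ between two solutions with the same force grows at most by the factor $e^{Mt}$. This proves the first assertion. The sufficiency in the second one follows from Steps 1--3 of Section~\ref{S:3}, since \eqref{3.1} gives all continuous multipliers with values in $(0,1]$.

For the necessity, fix $v_0\in K$. Let $v$ and $u$ be the solutions issued from $v_0$ and $u_0\in K$ with the same control. Their difference $w=u-v$ is bounded for $t\le1$, uniformly in $u_0$ and in the control. It solves
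$$
\p_tw=\nu\Delta w+(M-q_u)w,\qquad q_u=M+\int_0^1f'(v+rw)\dd r\ge0 .
$$
Set $q_v=M+f'(v)$. We have $f''(y)=O(1+|y|^{p-2})$, while $f'(y)$ grows like $|y|^{p-1}$. So, for any $\e\in(0,1/2)$, there is $C_\e$ such that $|q_u-q_v|\le\e q_v+C_\e$. Let $B_t$ be the Brownian motion with generator $\nu\Delta$ issued from $x$. By the Feynman--Kac formula,
$$
w(t,x)=e^{Mt}\,{\mathbb E}\big[w(0,B_t)e^{-A_u}\big],\qquad A_u=\int_0^tq_u(t-r,B_r)\dd r .
$$
Since $|A_u-A_v|\le\e A_v+C_\e t$, we get
$$
|e^{-A_u}-e^{-A_v}|\le e^{C_\e t-A_v/2}(\e A_v+C_\e t)\le e^{C_\e t}(\e+C_\e t).
$$
The function $a(x)={\mathbb E}\,e^{-A_v}$ is continuous, takes values in $[0,1]$, and does not depend on $u_0$. As $K$ is equicontinuous and $\e$ is arbitrary, we conclude that $\|u(t)-v(t)-a(u_0-v_0)\|\to0$ as $t\to0$, uniformly in $u_0\in K$ and in the control.
\end{proof}

\end{document}
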